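# Compression of low-rank quantum models with finitely many states or finitely many measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the dimension of a quantum model can be lowered while its statistics are approximately kept. Suppose that, in each measurement, all outcomes but one are supported on a common subspace of dimension at most $r$. Let $N$ be the smaller of the number of states and the number of measurements. We prove that dimension $O(\sqrt{r(r+\ln N)}\,\varepsilon^{-3/2})$ suffices to reproduce every outcome distribution with $\ell_1$ error $\varepsilon$. The larger family may be infinite, and neither the original dimension nor the number of outcomes enters the bound. We prove a matching lower bound when $\varepsilon$ is small and $N$ exceeds a fixed power of $r/\varepsilon$. This improves the compression theorem of Stark and Harrow. The main tool is a uniform deviation inequality for Gaussian matrices in the trace norm.

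## I. Introduction

A prepare-and-measure experiment is modelled by $X$ states $\rho_x$ on $\mathbb C^D$ and $Y$ POVMs $(E_{yz})_{z=1}^Z$. Only the probabilities $p(z|x,y)=\operatorname{tr}(\rho_xE_{yz})$ are observable. We call another model, with probabilities $p'$, an *$\varepsilon$-compression* if

$$\sum_z|p'(z|x,y)-p(z|x,y)|\le\varepsilon\qquad\text{for all }x,y.\tag{1}$$

The least dimension of such a model has two operational meanings.

- *Inference.* It is the largest dimension that the data can certify in the presence of noise of size $\varepsilon$.
- *Communication.* Its logarithm is the number of qubits that a party holding $x$ must send for a party holding $y$ to sample approximately from $p(\cdot|x,y)$.

Put $T_y=\sum_{z<Z}E_{yz}$. We say that the model has *rank at most $r$* if $\operatorname{rank}T_y\le r$ for all $y$. Stark and Harrow [1, Theorem 3] compress such a model to any dimension

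$$d>32\,\varepsilon^{-2}\max\{r,\ln(4JD)\},\qquad J=X+YZ.$$

Their error is $200\varepsilon\operatorname{tr}E_{yz}$ for $z<Z$ and $200\varepsilon\operatorname{tr}T_y$ for $z=Z$. To guarantee (1) for projective measurements, their theorem requires dimension of order $r^2(r+\ln JD)/\varepsilon^2$. We show that only one of the two families has to be counted, and we determine the dimension that is then needed.

*Main results.* We prove one incompressibility theorem and two compression theorems. Throughout, $r\ge1$ is an integer, $0<\varepsilon\le1/2$, and

$$d_*(r,N,\varepsilon)=\frac{\sqrt{r(r+\ln N)}}{\varepsilon^{3/2}}.$$

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. If $\varepsilon\le c$ and $N\ge(r/\varepsilon)^C$, there is a model of rank at most $r$, with $X=Y=N$ and $Z\le r+1$, all of whose $\varepsilon$-compressions have dimension at least $c\,d_*(r,N,\varepsilon)$.*

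Theorem 1 is proved in Section II. Some restriction on $N$ is necessary, since dimension $X$ always suffices. Our main theorem, proved in Section IV, attains this bound.

**Theorem 2.** *Consider a model of rank at most $r$ in which $N=\min\{X,Y\}$ is finite. The other family may be infinite. The model has an $\varepsilon$-compression of dimension $O(d_*(r,N,\varepsilon))$. Moreover, the error in $p(z|x,y)$ is at most $\varepsilon\|E_{yz}\|$ for $z<Z$, and at most $\varepsilon\|T_y\|$ for $z=Z$.*

Thus $N$ states can be compressed once, after which *every* measurement of rank at most $r$ has a counterpart on the small space. Likewise, $N$ such measurements can be compressed once, after which *every* state has a counterpart. Since $\|E\|\le\operatorname{tr}E$ and $d_*\le(r+\ln N)/\varepsilon^2$, Theorem 2 contains [1, Theorem 3] up to constant factors.

Section V removes the need for exactly low rank.

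**Theorem 3.** *If $\operatorname{tr}\sqrt{T_y}\le r$ for all $y$ and $N=\min\{X,Y\}$ is finite, the model has an $\varepsilon$-compression of dimension $O(d_*(r,N,\varepsilon))$.*

The exponentially decaying spectra of [1, Theorem 4], whose $(j^*+j)$-th eigenvalue is at most $e^{-bj}$, satisfy this hypothesis with $r=\lceil j^*+2/b\rceil$.

*Earlier work.* Abbasi, Klingler and Netzer [2] removed $D$ from the analogous result of [1] for positive semidefinite (psd) factorizations. Their dimension is $O(\varepsilon^{-2}\ln(J/\varepsilon))$ for $J$ matrices of unit trace.

The square-root saving obtained by applying a random map and discarding a subsystem is due to Winter [3]. Harrow, Montanaro and Short [4] extended it to the trace distance of a fixed pair of low-rank states, and Hayden and Penington [5] to the correction of all small subspaces. These bounds grow with $D$. For the special case of equality testing on $N$ inputs, Lalonde, Mande and de Wolf [6] obtained dimension $O(\sqrt{\ln N}/\varepsilon)$.

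We combine Winter's idea with one from terminal embeddings [7, 8]. There, norm preservation on a convex hull and the minimax theorem are used to embed an arbitrary query vector. Our queries are operators that must remain contractions, so we need norm preservation in the trace norm. This is Theorem 4 in Section III.

*Implications.* Section IV E treats psd factorizations, dimension witnesses, one-way communication and message identification.

*Conventions.* We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Frobenius norms. A contraction is a matrix with $\|A\|\le1$. The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants.

The matrix $\Gamma$ has independent standard complex Gaussian entries of variance 1. A *normalized Gaussian matrix* with $d$ rows is distributed as $\Gamma/\sqrt d$. The Gaussian width of a set of matrices is

$$w(\mathcal M)=\mathbb E\sup_{M\in\mathcal M}\operatorname{Re}\operatorname{tr}\Gamma^\dagger M.$$

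We use the following standard facts [12, Chapters 4, 5, 7 and 8], in which $\|\cdot\|_{\psi_2}$ is the subgaussian norm.

- **(F1)** If $f$ is $L$-Lipschitz for $\|\cdot\|_2$, then $\|f(\Gamma)-\mathbb Ef(\Gamma)\|_{\psi_2}\lesssim L$. Hence the largest deviation among $n$ such functions has expectation $O(L\sqrt{\ln 2n})$.
- **(F2)** If $\Gamma$ is $a\times b$, then $\mathbb E\|\Gamma\|\lesssim\sqrt a+\sqrt b$.
- **(F3)** (Sudakov.) A set $\mathcal M$ that is $\theta$-separated in $\|\cdot\|_2$ satisfies $\ln|\mathcal M|\lesssim w(\mathcal M)^2/\theta^2$.
- **(F4)** (Talagrand.) If $0\in\mathcal M$ and a centered process satisfies $\xi_0=0$ and $\|\xi_M-\xi_{M'}\|_{\psi_2}\le L\|M-M'\|_2$, then $\mathbb E\sup_{\mathcal M}|\xi_M|\lesssim L\,w(\mathcal M)$.
- **(F5)** The unit sphere of $\mathbb C^a$ has a $1/4$-net of size at most $9^{2a}$. The supremum over the sphere of a seminorm, or of the modulus of a Hermitian form, is at most twice its maximum on this net.

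## II. Incompressibility

We hide about $(r+\ln N)/\varepsilon^2$ bits in each state. We then show that a compressed state can reveal only $O(\varepsilon d^2/r)$ bits to the available measurements. Sparse vectors and a counting argument are used in a similar way by Larsen and Nelson [11] for Euclidean embeddings.

*The model.* At the cost of a constant factor, assume $r=2^\ell$. Let $a,b,j$ range over $\mathbb F_2^\ell$, and put $h_{ab}=(-1)^{a\cdot b}$. Set

$$q=\lfloor1/\varepsilon\rfloor,\qquad m=\lfloor(32\varepsilon)^{-2}\rfloor,\qquad n=\lfloor\sqrt N\rfloor.$$

The choice of $c$ and $C$ lets us assume $m,n\ge64$.

The Hilbert space consists of $q$ orthogonal blocks, indexed by $\beta$. Each block has an orthonormal basis formed by vectors $e_b$ and $f_{gia}$, where $g\in[m]$ and $i\in[n]$. Put $\hat e_a=r^{-1/2}\sum_bh_{ab}e_b$. Let $\mathcal U$ be the set of unit vectors

$$u=(mr)^{-1/2}\sum_{g,a}\sigma_{ga}f_{g\,i_g\,a},\qquad i_g\in[n],\quad\sigma_{ga}=\pm1,$$

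and write $u_{gia}$ for their coordinates.

Each triple $\omega=(\beta,b,u)$ defines the state $(e_b+u)/\sqrt2$ in block $\beta$. The model will contain $N$ of these states, chosen below.

The measurements are indexed by $y=(\beta,g,i,j,s)$ with $s=\pm1$. Outcome $a$ projects onto $(\hat e_{a+j}+sf_{gia})/\sqrt2$ in block $\beta$, and one further outcome completes the POVM. There are $2qmnr\le N$ measurements, and we repeat some to have exactly $N$. When state and measurement lie in the same block,

$$\sum_{s=\pm1}s\,p(a|\omega,y)=r^{-1/2}h_{a+j,b}\,u_{gia}.\tag{2}$$

Call a family of $d\times d$ matrices $E_{ya}$ *admissible* if $0\le E_{ya}\le I$ and $\sum_{y,a}\operatorname{tr}E_{ya}\le2mnrd$. For $v\in\mathcal U$ define

$$H_{\beta bv}=r^{-1/2}\sum_{g,i,j,s,a}s\,h_{a+j,b}\,v_{gia}\,E_{(\beta,g,i,j,s),a}.$$

The family *$\eta$-fits* $(\beta,b,u)$ if there is a matrix $\tau\ge0$ with $\operatorname{tr}\tau\le3$ and

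$$|\operatorname{tr}(\tau H_{\beta bv})-\langle u,v\rangle|\le\eta\qquad\text{for all }v\in\mathcal U.$$

*Step 1: an $\varepsilon$-compression of dimension $d$ yields an admissible family that $1/16$-fits every state of the model.*

Let $\rho'_\omega$ and $E'_{ya}$ be the compression. Let $T^{(\beta)}$ be the average of $\sum_aE'_{ya}$ over the $2mnr$ measurements of block $\beta$, and put $S=I+\sum_\beta T^{(\beta)}$. A measurement from another block gives $\rho'_\omega$ one of the outcomes $a$ with probability at most $\varepsilon$. Hence $\operatorname{tr}(\rho'_\omega S)\le2+q\varepsilon\le3$.

Put $\tau=S^{1/2}\rho'_\omega S^{1/2}$ and $E_{ya}=S^{-1/2}E'_{ya}S^{-1/2}$. This family is admissible, and $\operatorname{tr}(\tau E_{ya})=p'(a|\omega,y)$.

With exact probabilities, (2) would give $\operatorname{tr}(\tau H_{\beta bv})=\langle u,v\rangle$. The sum defining $H_{\beta bv}$ involves $2mr$ measurements, and its nonzero coefficients have modulus $1/(r\sqrt m)$. By (1), the error is at most $2\varepsilon\sqrt m\le1/16$.

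*Step 2: for a small absolute constant $c_0$, if*

$$d^2\le c_0\,qrm\,(r+\ln n),\tag{3}$$

*then an admissible family $1/8$-fits at most half of all triples.*

For uniform $v\in\mathcal U$, the coordinates $v_{gia}$ are uncorrelated and have variance $1/(mnr)$. Also $\mathbb E_b\,h_{a+j,b}h_{a+j',b}=\delta_{jj'}$. Finally, $\|E-E'\|_2^2\le\operatorname{tr}E+\operatorname{tr}E'$ whenever $0\le E,E'\le I$. Together these give

$$\mathbb E_{\beta,b,v}\|H_{\beta bv}\|_2^2\le\frac{1}{qmnr^2}\sum_{y,a}\operatorname{tr}E_{ya}\le\frac{2d}{qr}=:\kappa.$$

Discard the triples with $\|H_{\beta bu}\|_2^2>4\kappa$. They form at most a quarter of all triples.

Fix $\beta$ and $b$. Among the remaining fitted vectors $u$, choose a maximal subset $\mathcal U_0$ whose distinct members have inner product at most $1/2$. For distinct $u,u'\in\mathcal U_0$, the corresponding matrices satisfy

$$\operatorname{tr}\big[(\tau_u-\tau_{u'})H_{\beta bu}\big]\ge\tfrac78-\tfrac58=\tfrac14.$$

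They are therefore $1/(8\sqrt\kappa)$-separated in Frobenius norm. The psd matrices of trace at most 3 have width $O(\sqrt d)$ by (F2). So (F3) and (3) give

$$\ln|\mathcal U_0|\lesssim\kappa d\le2c_0m(r+\ln n).$$

For fixed $u'$ and uniform $u$, Hoeffding's inequality bounds the probability of $\langle u,u'\rangle>1/2$ by $e^{-mr/8}$. This event also requires more than $m/2$ of the indices $i_g$ to agree, which has probability at most $2^mn^{-m/2}\le n^{-m/4}$. The probability is thus at most $e^{-m(r+\ln n)/16}$.

By maximality, every remaining fitted vector has inner product above $1/2$ with a member of $\mathcal U_0$. For small $c_0$, these vectors form a fraction at most $e^{-m(r+\ln n)/32}\le1/4$ of $\mathcal U$. This completes Step 2.

*Step 3: choice of the states.*

Let $d$ be the largest integer satisfying (3), and put $\theta=1/(96r\sqrt m)$. The coefficients in $H_{\beta bv}$ have total modulus $2r\sqrt m$. So moving each $E_{ya}$ by at most $\theta$ in operator norm turns a $1/16$-fit into a $1/8$-fit.

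By the volume bound, the admissible families have a $\theta$-net, consisting of admissible families, of size at most $(3/\theta)^{2qmnr^2d^2}$. The logarithm of this size is at most $(r/\varepsilon)^{O(1)}\sqrt N\ln N$. If $C$ is large, the net therefore has fewer than $2^N$ members.

Draw $N$ triples independently and uniformly. By Step 2 and a union bound, with positive probability no member of the net $1/8$-fits all of them. By Step 1, the resulting model has no $\varepsilon$-compression of dimension $d$, and by padding it has none of smaller dimension. Since $qrm(r+\ln n)\gtrsim d_*^2$, Theorem 1 follows. ∎

## III. Compression of matrices in the trace norm

**Theorem 4.** *Let $\mathcal M\subset\mathbb C^{n\times m}$ be compact with $0\in\mathcal M$. Let $G$ be a normalized Gaussian $d\times n$ matrix with $d\ge m$. Then*

$$\mathbb E\sup_{M\in\mathcal M}\big|\,\|GM\|_1-\|M\|_1\big|\lesssim\frac md\sup_{M\in\mathcal M}\|M\|_1+\frac{w(\mathcal M)}{\sqrt d}.$$

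For $m=1$ this is the known deviation inequality for vectors [9, 10]. As in those works, we prove subgaussian increments and apply (F4). The new obstacle is that the gradient of the trace norm, which is a polar factor, is unstable where $G$ is nearly singular. We therefore work first with

$$\phi_t(G,M)=\|LM\|_1=\operatorname{tr}\sqrt{(1-t)M^\dagger M+tM^\dagger G^\dagger GM},\qquad L=\begin{pmatrix}\sqrt t\,G\\ \sqrt{1-t}\,I\end{pmatrix},$$

for $t\le2/3$, and then extrapolate to $t=1$. Adding zero rows if necessary, we assume $n\ge m$.

### A. Compression errors for a pair of matrices

**Lemma 5.** *For $0\le t\le2/3$ and $M,M'\in\mathbb C^{n\times m}$, the function $F(G)=\phi_t(G,M)-\phi_t(G,M')$ satisfies*

$$\|F-\mathbb EF\|_{\psi_2}\lesssim\|M-M'\|_2/\sqrt d.$$

*Proof.* Only the restriction of $G$ to the column spaces of $M$ and $M'$ matters, so we may assume $m\le n\le2m$. For a matrix $R$ of full column rank, write $U(R)=R(R^\dagger R)^{-1/2}$.

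We first need a multiplicative perturbation bound for this polar factor, of the kind studied by Li [13]. Suppose that $R=US$, with $S=(R^\dagger R)^{1/2}$, moves according to $\dot R=KR$. Then $\dot US+U\dot S=KUS$, and so

$$(I-UU^\dagger)\dot U=(I-UU^\dagger)KU.$$

Put $K'=U^\dagger KU$. The matrix $\Omega=U^\dagger\dot U$ is skew-Hermitian and satisfies $\Omega S+S\Omega=K'S-SK'^\dagger$. In an eigenbasis of $S$, this shows that $\Omega_{ij}$ is a convex combination of $K'_{ij}$ and $-(K'^\dagger)_{ij}$. Hence $\|\Omega\|_2^2\le2\|K'\|_2^2$, and altogether $\|\dot U\|_2\le\sqrt2\|K\|_2$.

Now let $L$ and $L_0$ correspond to two matrices $G$ and $G_0$. Every $L_\tau$ on the segment from $L_0$ to $L$ has least singular value at least $\sqrt{1-t}$. If $M$ has full column rank, the bound above applies to $R=L_\tau M$ with $K=(L-L_0)L_\tau^+$, where $L_\tau^+$ is the pseudoinverse. Integrating over $\tau$ gives

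$$\|U(LM)-U(L_0M)\|_2\le\sqrt{\frac{2t}{1-t}}\,\|G-G_0\|_2\le2\|G-G_0\|_2.$$

If $\|G_0\|\le C_0$ with $C_0\ge1$, then $\|L_0\|\le C_0$, and therefore

$$\|L^\dagger U(LM)-L_0^\dagger U(L_0M)\|_2\le(1+2C_0)\|G-G_0\|_2.$$

The matrix $L^\dagger U(LM)$ is the gradient of $M\mapsto\|LM\|_1$. Integrating along the segment from $M'$ to $M$ yields

$$|F(G)-F(G_0)|\le(1+2C_0)\,\|M-M'\|_2\,\|G-G_0\|_2.\tag{4}$$

Here we may assume by continuity that $M$ has full rank, in which case so do all but finitely many points of the segment. Note that (4) places no restriction on $G$.

Since $n\le2d$, (F2) gives an absolute $C_0$ with $\Pr[\|G\|\le C_0]\ge3/4$. Let $\mu$ be a median of $F$. Each of the sets

$$\{\|G_0\|\le C_0,\ F(G_0)\le\mu\},\qquad\{\|G_0\|\le C_0,\ F(G_0)\ge\mu\}$$

has probability at least $1/4$. The distance from $G$ to either set is 1-Lipschitz and vanishes with probability at least $1/4$. By (F1), its subgaussian norm is $O(d^{-1/2})$. By (4), $|F(G)-\mu|$ is at most $(1+2C_0)\|M-M'\|_2$ times the larger of these two distances. Centering at the mean costs only a constant factor. ∎

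### B. Removing the regularization

**Lemma 6.** *For psd matrices $P,Q$, let $\phi(t)=\operatorname{tr}\sqrt{(1-t)P+tQ}$. Then*

$$|\phi(1)-\phi(0)|\le111\max_{t\in\{1/3,\,2/3\}}|\phi(t)-\phi(0)|.$$

*Proof.* By continuity, assume $P,Q>0$. Put $\Delta=Q-P$ and $S_t=P+t\Delta$. The integral representation of $S_t^{-1/2}$ gives

$$h(t):=-\phi''(t)=\frac1{2\pi}\int_0^\infty\lambda^{-1/2}\operatorname{tr}\big[((S_t+\lambda I)^{-1}\Delta)^2\big]\,d\lambda\ge0.$$

The right side decreases when $S_t$ increases in the psd order, and it is homogeneous of degree $-3/2$ in $S_t$. For $s\le t<1$ we have $S_t\ge\frac{1-t}{1-s}S_s$. It follows that $(1-t)^{3/2}h(t)$ is nonincreasing. Let $g$ be its value at $t=1/3$, and put $e_i=\phi(i/3)-\phi(0)$. Then

$$2e_1-e_2=\int_0^{2/3}\min\{t,\tfrac23-t\}\,h(t)\,dt\ge\frac g{18},$$

$$0\le2e_2-e_1-e_3=\int_{1/3}^1\min\{t-\tfrac13,1-t\}\,h(t)\,dt\le2g.$$

Thus $|e_3|\le|2e_2-e_1|+36(2e_1-e_2)\le111\max\{|e_1|,|e_2|\}$. ∎

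### C. Proof of Theorem 4

We first estimate the means. Let $M$ have singular values $\sigma_i$, and let $V$ be the $n\times m$ matrix of its left singular vectors. The QR decomposition $GV=QR$ gives

$$\|GM\|_1=\|R\operatorname{diag}(\sigma)\|_1\ge\sum_i\sigma_iR_{ii}.$$

The variable $\xi=dR_{ii}^2$ has the Gamma distribution of shape $a=d-i+1$. By Hölder's inequality,

$$\mathbb E\sqrt\xi\ge\frac{(\mathbb E\xi)^{3/2}}{(\mathbb E\xi^2)^{1/2}}=\frac a{\sqrt{a+1}}\ge\sqrt{a-1}.$$

So $\mathbb ER_{ii}\ge1-m/d$. Concavity of $\operatorname{tr}\sqrt{\,\cdot\,}$ now gives, for every $t\in[0,1]$,

$$(1-m/d)\|M\|_1\le\mathbb E\phi_t(G,M)\le\|M\|_1.$$

For $t=1/3$ and $t=2/3$, Lemma 5 and (F4) give

$$\mathbb E\sup_{M\in\mathcal M}|\phi_t-\mathbb E\phi_t|\lesssim w(\mathcal M)/\sqrt d.$$

The claimed bound therefore holds with $\phi_{1/3}$ or $\phi_{2/3}$ in place of $\phi_1=\|GM\|_1$. Lemma 6, applied for each $G$ and $M$, transfers it to $\phi_1$. ∎

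## IV. Compression of quantum models

Set

$$k=\Big\lceil\sqrt{\frac{r+\ln N}{r\varepsilon}}\,\Big\rceil,\qquad d=\Big\lceil\frac{rk}{\varepsilon}\Big\rceil.$$

Then $d\le4d_*(r,N,\varepsilon)$, and

$$\frac{rk}d\le\varepsilon,\qquad\frac{r+\ln N}{dk}\le\varepsilon^2.\tag{5}$$

Let $G$ be a normalized Gaussian $d\times Dk$ matrix, regarded as a map on $\mathbb C^D\otimes\mathbb C^k$. We obtain errors $O(\varepsilon)$ and rescale $\varepsilon$ at the end.

For $\Theta\in\mathbb C^{a\times b}\otimes\mathbb C^{k\times k}$, let $\overline\Theta=k^{-1}\operatorname{tr}_k\Theta\in\mathbb C^{a\times b}$ be its normalized partial trace. Call $\Theta$ *small* if

$$\|\overline\Theta\|_2\lesssim\varepsilon\qquad\text{and}\qquad\|\Theta\|_2\lesssim\sqrt{\varepsilon k}.$$

### A. The compression scheme

We approximate amplitudes and then read off probabilities. The next lemma explains the two scales in the definition of smallness: $\overline\Theta$ affects probabilities to first order, while the rest of $\Theta$ affects them only to second order.

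**Lemma 7.** *Suppose that $\rho_x=S_xS_x^\dagger$ and $E_{yz}=A_y^\dagger K_{yz}A_y$ for $z<Z$, where $A_y$ is a contraction, $K_{yz}\ge0$ and $\sum_{z<Z}K_{yz}\le I$. Suppose there are matrices $W_x$ with $d$ rows and $\|W_x\|_2^2\le k$, and contractions $B_y$ with $d$ columns, such that every*

$$\Theta_{xy}=B_yW_x-A_yS_x\otimes I_k\tag{6}$$

*is small. Then the model has an $O(\varepsilon)$-compression of dimension $d+1$. Its entrywise errors are $O(\varepsilon)\|K_{yz}\|$ for $z<Z$, and $O(\varepsilon)\|\sum_{z<Z}K_{yz}\|$ for $z=Z$.*

*Proof.* On $\mathbb C^d\oplus\mathbb C$ define

$$\rho'_x=\frac{W_xW_x^\dagger}k\oplus\Big(1-\frac{\|W_x\|_2^2}k\Big),\qquad E'_{yz}=B_y^\dagger(K_{yz}\otimes I_k)B_y\oplus0\quad(z<Z).$$

These are states, and $\sum_{z<Z}E'_{yz}\le I$, so the last outcome completes a POVM. Dropping the indices $x,y$, we have $p'(z)-p(z)=\operatorname{tr}(K_z\Lambda)$ for $z<Z$, where

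$$\Lambda=\overline{BWW^\dagger B^\dagger}-A\rho A^\dagger=AS\,\overline\Theta^{\,\dagger}+\overline\Theta\,(AS)^\dagger+\overline{\Theta\Theta^\dagger}.\tag{7}$$

Since $\|AS\|_2\le1$,

$$\|\Lambda\|_1\le2\|\overline\Theta\|_2+\|\Theta\|_2^2/k\lesssim\varepsilon.$$

Moreover $\sum_{z<Z}|\operatorname{tr}(K_z\Lambda)|\le\|\Lambda\|_1$, and the error at $z=Z$ equals $-\sum_{z<Z}\operatorname{tr}(K_z\Lambda)$. All claims follow. ∎

### B. One random matrix serves all contractions

**Lemma 8.** *Let $(a,b)$ be $(r,1)$ or $(1,r)$. Let $F_1,\dots,F_N$ be contractions with $D$ rows and $\|F_i\|_2^2\le b$. With probability at least $0.9$, the following holds. For every contraction $A\in\mathbb C^{a\times D}$ there is a contraction $B\in\mathbb C^{ak\times d}$ such that all the matrices*

$$\Theta_i=(BG-A\otimes I_k)(F_i\otimes I_k)$$

*are small.*

*Proof.* Let $\mathcal M\subset\mathbb C^{Dk\times ak}$ be the convex hull of the matrices

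$$\frac1k\,F_iV\otimes I_k\qquad\text{and}\qquad\sqrt{\frac\varepsilon k}\,(F_i\otimes I_k)V',$$

where $i\in[N]$, the matrix $V$ has $a$ columns, $V'$ has $ak$ columns, and $\|V\|_2,\|V'\|_2\le1$. We have $\|F_iV\|_1\le\min\{\sqrt a,\sqrt b\}=1$, and similarly $\|(F_i\otimes I_k)V'\|_1\le\sqrt k$. So $\|M\|_1\le1$ on $\mathcal M$.

For fixed $i$, the suprema of $\operatorname{Re}\operatorname{tr}\Gamma^\dagger M$ over the two families are

$$\|F_i^\dagger\overline\Gamma\|_2\qquad\text{and}\qquad\sqrt{\varepsilon/k}\,\|(F_i\otimes I_k)^\dagger\Gamma\|_2.$$

Their means are at most $\sqrt{r/k}$ and $\sqrt{\varepsilon rk}$, respectively. Both are $k^{-1/2}$-Lipschitz in $\Gamma$. By (F1) and (5),

$$w(\mathcal M)\lesssim\sqrt{(r+\ln N)/k}+\sqrt{\varepsilon rk}\lesssim\varepsilon\sqrt d.$$

Apply Theorem 4 with $m=ak\le\varepsilon d$, followed by Markov's inequality. With probability at least $0.9$, we have $\|GM\|_1\ge\|M\|_1-O(\varepsilon)$ throughout $\mathcal M$.

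On this event, the minimax theorem and the duality of trace and operator norms give, for every contraction $A$,

$$\min_{\|B\|\le1}\max_{M\in\mathcal M}\operatorname{Re}\operatorname{tr}[(A\otimes I_k-BG)M]=\max_{M\in\mathcal M}\big(\operatorname{Re}\operatorname{tr}[(A\otimes I_k)M]-\|GM\|_1\big)\lesssim\varepsilon.$$

Take a minimizing $B$. Maximizing over $V$ gives $\|\overline{\Theta_i}\|_2\lesssim\varepsilon$. Maximizing over $V'$ gives $\sqrt{\varepsilon/k}\,\|\Theta_i\|_2\lesssim\varepsilon$. ∎

### C. Bounds on the compression errors

The finite family is compressed by an explicit formula. Lemma 8 then supplies the other family.

**Proposition 9.** *Let $\rho_x$ be states on $\mathbb C^D$, and let $A_y\in\mathbb C^{r\times D}$ satisfy $A_yA_y^\dagger=I_r$. If one of these two families has at most $N$ members, there exist $S_x$, $W_x$ and $B_y$ as in Lemma 7 for which all the matrices (6) are small.*

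*Proof.* For a spectral decomposition $\rho_x=\sum_i\lambda_i\psi_i\psi_i^\dagger$, let $S_x$ be the matrix with columns $\sqrt{\lambda_i}\psi_i$.

*At most $N$ states.* Lemma 8, with $(a,b)=(r,1)$ and $F_x=S_x$, provides the contractions $B_y$. The quantity $\|G(S_x\otimes I_k)\|_2/\sqrt k$ has mean square 1 and is $k^{-1/2}$-Lipschitz in $G$. By (F1) and (5), with probability at least $0.9$ it lies within $C_1\varepsilon$ of 1 for all $x$, where $C_1$ is absolute. Put

$$W_x=\frac{G(S_x\otimes I_k)}{1+C_1\varepsilon}.$$

Then $\|W_x\|_2^2\le k$. The rescaling multiplies the error from Lemma 8 by a factor below 1 and adds $O(\varepsilon)A_yS_x\otimes I_k$. So (6) is small.

*At most $N$ matrices $A_y$.* Each $H_y=G(A_y^\dagger\otimes I_k)$ is a normalized Gaussian $d\times rk$ matrix. Write $|H|=(H^\dagger H)^{1/2}$, and put

$$f(s)=\frac1{\max\{s,1/2\}},\qquad Q_y=f(|H_y|),\qquad B_y=Q_yH_y^\dagger.$$

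Then $\|Q_y\|\le2$. Also $B_y$ is a contraction, because $sf(s)\le1$. We claim that, with probability at least $0.9$, all $y$ and all unit vectors $t\in\mathbb C^r$ satisfy

$$\|\overline{Q_y}-I\|\lesssim\varepsilon,\qquad\|(Q_y-I)(t\otimes I_k)\|_2\lesssim\sqrt{\varepsilon k}.\tag{8}$$

For $s\ge0$ we have

$$|f(s)-1|\le2|s^2-1|,\qquad\big|f(s)-1+\tfrac12(s^2-1)\big|\lesssim(s^2-1)^2.$$

The matrix $\Delta=H_y^\dagger H_y-I$ satisfies $\mathbb E\Delta=0$ and $\mathbb E\Delta^2=(rk/d)I\le\varepsilon I$. Hence $\|\mathbb EQ_y-I\|\lesssim\varepsilon$ and $\mathbb E(Q_y-I)^2\le4\varepsilon I$.

The map $H\mapsto|H|$ is $\sqrt2$-Lipschitz in Frobenius norm [14]. The 4-Lipschitz function $f$ is also 4-Lipschitz in that norm when applied to psd matrices. Consequently, both

$$t^\dagger(\overline{Q_y}-I)t\qquad\text{and}\qquad k^{-1/2}\|(Q_y-I)(t\otimes I_k)\|_2$$

are $O(k^{-1/2})$-Lipschitz in $H_y$. Their means are $O(\varepsilon)$ and $O(\sqrt\varepsilon)$. Let $t$ range over the net of (F5), and let $y$ range over its at most $N$ values. By (F1), with probability at least $0.9$ all deviations are $O(\sqrt{(r+\ln N)/(dk)})=O(\varepsilon)$. Now (F5) gives (8).

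Next apply Lemma 8 with $(a,b)=(1,r)$ and $F_y=A_y^\dagger$. For each unit vector $\psi\in\mathbb C^D$, take $A=\psi^\dagger$ and pass to adjoints. We obtain a contraction $W_\psi\in\mathbb C^{d\times k}$ such that

$$\Xi=H_y^\dagger W_\psi-v\otimes I_k,\qquad v=A_y\psi,$$

is small for every $y$. In particular $\|W_\psi\|_2^2\le k$. The error (6) for this pure state is

$$\Theta=B_yW_\psi-v\otimes I_k=(Q_y-I)(v\otimes I_k)+Q_y\Xi.$$

By (8), $\|\Theta\|_2\lesssim\sqrt{\varepsilon k}$. Furthermore,

$$\overline\Theta=(\overline{Q_y}-I)v+\overline\Xi+\overline{(Q_y-I)\Xi}.$$

The first two terms have norm $O(\varepsilon)$. So does the third, because for every unit vector $t$,

$$\big|t^\dagger\,\overline{(Q_y-I)\Xi}\big|\le k^{-1}\|(Q_y-I)(t\otimes I_k)\|_2\,\|\Xi\|_2\lesssim\varepsilon.$$

Thus $\Theta$ is small.

For a mixed state, form $W_x$ by placing the blocks $\sqrt{\lambda_i}W_{\psi_i}$ side by side. The squared Frobenius norms of $W_x$, $\Theta_{xy}$ and $\overline{\Theta_{xy}}$ are then averages of those for the pure states $\psi_i$, so the same bounds hold. ∎

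### D. Proof of Theorem 2

We may assume $r\le D$. For each $y$, choose $A_y\in\mathbb C^{r\times D}$ with $A_yA_y^\dagger=I_r$ such that the projector $A_y^\dagger A_y$ covers the support of $T_y$. Put $K_{yz}=A_yE_{yz}A_y^\dagger$ for $z<Z$. Then

$$E_{yz}=A_y^\dagger K_{yz}A_y,\qquad\|K_{yz}\|=\|E_{yz}\|,\qquad\Big\|\sum_{z<Z}K_{yz}\Big\|=\|T_y\|\le1.$$

Apply Proposition 9 and Lemma 7, with $\varepsilon$ divided by a suitable absolute constant. ∎

The construction succeeds with probability at least $0.8$. For a finite model, it consists of sampling $G$ and solving semidefinite programs of polynomial size for the contractions of Lemma 8.

### E. Implications

**1. Positive semidefinite factorizations.**

**Corollary 10.** *Let $P_1,\dots,P_N$ be psd matrices on $\mathbb C^D$. There are psd matrices $P'_i$ of size $O(\varepsilon^{-3/2}\sqrt{\ln 2N})$ such that every psd matrix $Q$ on $\mathbb C^D$ has a psd counterpart $Q'$ with*

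$$|\operatorname{tr}(P'_iQ')-\operatorname{tr}(P_iQ)|\le\varepsilon\operatorname{tr}P_i\operatorname{tr}Q\qquad\text{for all }i.$$

*Proof.* Apply Theorem 2 with $r=1$ to the normalized nonzero $P_i$ and to all rank-one projectors. Restore the scale of each $P_i$, and define $Q'$ by summing over a spectral decomposition of $Q$. ∎

The size of an approximate psd factorization can thus be bounded in terms of the shorter side of the factored matrix. Unlike [1, Theorem 2], the corollary does not assert that inner products within one family are preserved.

**2. Limits of dimension witnessing.** Take $X$ preparations and measurements of rank at most $r$. No witness that tolerates $\ell_1$ noise $\varepsilon$ can certify a dimension above $O(d_*(r,X,\varepsilon))$, however many measurement settings it uses.

**3. One-way communication.** Suppose a Boolean function on inputs of $n$ and $m$ bits has a one-way quantum protocol in which each of Bob's binary measurements has an outcome of rank at most $r$. With additional error $\varepsilon$, the message can be shortened to

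$$\tfrac12\log_2\big(r(r+\min\{n,m\})\big)+\tfrac32\log_2(1/\varepsilon)+O(1)$$

qubits.

**4. Message identification.** If dependence on $D$ is allowed, a single channel compresses all states.

**Corollary 11.** *For $r\le D$, there is a channel $\Phi$ from $\mathbb C^D$ to dimension $O(\sqrt{rD}\,\varepsilon^{-3/2})$ with the following property. For every contraction $A\in\mathbb C^{r\times D}$, there is a completely positive, trace-nonincreasing map $\mathcal R_A$ such that $\mathcal R_A\circ\Phi$ is within $\varepsilon$ of $\rho\mapsto A\rho A^\dagger$ in diamond norm.*

*Proof.* Run the first case of Proposition 9 on the net of (F5), so that $r+\ln N\lesssim D$. Lemma 8 supplies a contraction $B$ for every contraction $A$. The matrices $W_\psi$ and the errors $\Theta_\psi$ are linear in $\psi$, and $k^{-1}\|G(\psi\otimes I_k)\|_2^2-\|\psi\|^2$ is a Hermitian form. By (F5), all the estimates extend to every unit vector after $C_1$ is enlarged.

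The formula for $\rho'$ in Lemma 7 is now linear in $\rho$ and defines a channel $\Phi$. Put $\mathcal R_A(\sigma)=\operatorname{tr}_k(B\sigma B^\dagger)$, with $B$ extended by zero. For an input $\sum_i|i\rangle\otimes\psi_i$ entangled with a reference, the error $\sum_i|i\rangle\otimes\Theta_{\psi_i}$ is small, because the squared norms add. So (7) bounds the output error by $O(\varepsilon)$, and we rescale $\varepsilon$. ∎

For $r=1$ this gives identification codes with $D=\Omega(\varepsilon^3d^2)$, compared with order $\varepsilon^4d^2/\log(1/\varepsilon)$ in [3, Proposition 17]. For general $r$, it gives universal subspace error correction in the sense of [5] for a noiseless channel, in a single block and without shared randomness.

## V. Compression of POVMs with spectral tails

*Proof of Theorem 3.* We may assume $r\le D$. Write $E_{yz}=\sqrt{T_y}\,K_{yz}\sqrt{T_y}$ for $z<Z$, with $K_{yz}\ge0$ and $\sum_{z<Z}K_{yz}\le I$. Obtain $A_y$ from $\sqrt{T_y}$ by deleting the eigenvalues below $\varepsilon$. Then $\operatorname{rank}A_y\le r/\varepsilon$, and every state satisfies

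$$\big\|\sqrt{T_y}\,\rho\sqrt{T_y}-A_y\rho A_y\big\|_1\le2\varepsilon.$$

It therefore suffices to compress the model with effects $A_yK_{yz}A_y$.

If $Y<\varepsilon^{-1/2}$, all these effects are supported on a subspace of dimension at most $r\varepsilon^{-3/2}\le d_*$. Restrict to this subspace and add one dimension to hold the missing trace. This reproduces the truncated model exactly.

Now suppose $Y\ge\varepsilon^{-1/2}$. The nonzero eigenvalues of $A_y$ form a point of the polytope $\{a\in[0,1]^n:\sum_ia_i\le r\}$, where $n\le r/\varepsilon$. Its vertices are 0/1 vectors. By Carathéodory's theorem, $A_y=\sum_j\lambda_{yj}P_{yj}$ is a convex combination of at most $r/\varepsilon+1$ projectors of rank at most $r$.

Write $P_{yj}=J_{yj}A_{yj}$, where $A_{yj}A_{yj}^\dagger=I_r$ and $J_{yj}$ is a contraction. Apply Proposition 9 to the matrices $A_{yj}$, with

$$N'=\min\{X,\lceil Y(r/\varepsilon+1)\rceil\}$$

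in place of $N$. Since $Y\ge\varepsilon^{-1/2}$, we have $\ln N'\lesssim r+\ln N$, so the dimension remains $O(d_*(r,N,\varepsilon))$.

The matrix $B_y=\sum_j\lambda_{yj}(J_{yj}\otimes I_k)B_{yj}$ is a contraction. Its error (6) is the convex combination $\sum_j\lambda_{yj}(J_{yj}\otimes I_k)\Theta_{x,yj}$, which is small. Lemma 7 and a rescaling of $\varepsilon$ finish the proof. ∎

## VI. Conclusion

For models of rank at most $r$, the worst-case dimension of an $\varepsilon$-compression is

$$\Theta\big(\sqrt{r(r+\ln N)}\,\varepsilon^{-3/2}\big),\qquad N=\min\{X,Y\},$$

provided that $\varepsilon\le c$ and $N\ge(r/\varepsilon)^C$. The upper bound holds for every finite $N$. Enlarging the other family, even to all states or to all measurements of rank at most $r$, changes the answer by at most a constant factor.

Our lower bound concerns $\ell_1$ error and uses measurements with up to $r+1$ outcomes. We make no optimality claim for fewer outcomes, for smaller $N$, or for Corollaries 10 and 11.
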